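# Efficiency Analysis without an Orientation: Identifying and Estimating Input- and Output-Specific Inefficiency That Is Independent of Efficient Plans

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper shows that a single cross-section of quantities can reveal which inputs and outputs are used inefficiently. We let every variable have its own inefficiency. The resulting vector is independent of the firm's efficient plan and has at least polynomial probability of lying near zero. Its components may depend on one another in any way. The frontier is unknown, smooth and strictly monotone, and efficient plans have compact support. If that support has a corner, or if the frontier is concave or convex in logarithms, then the joint distribution of the inefficiencies is identified, even under Gaussian measurement error with unknown covariance. Without measurement error, and under additional regularity bounds, its moments can be estimated at a polynomial rate by a method that resists outliers. For smooth parametric inefficiency densities that are positive at zero, a second estimator for error-free data is root-$n$ consistent in any fixed dimension. It needs neither convexity nor differentiability of the frontier.

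*JEL* classification nos.: C14, D24. Keywords: efficiency, orientation, identification, deconvolution.

## 1 Introduction

A manager who commissions a benchmarking study wants to know how far the operation is from best practice, and what is being wasted. Non-parametric efficiency analysis has a well-developed statistical theory for the first question.[1] The second is usually settled by assumption. An input orientation declares that all inputs are wasted in the same proportion, and an output orientation declares that none is wasted.

Wheelock and Wilson (2007) list sensitivity to this choice among the main weaknesses of data envelopment analysis (DEA) and free-disposal hull (FDH) estimators, along with slow convergence and sensitivity to outliers. Building on Daouia and Simar (2007), they measure distance to a quantile frontier along a hyperbolic path. This treats inputs and outputs symmetrically, but the analyst still chooses the path. A check-processing office with too much floor space is told to cut labor, materials, transit and facilities by the same percentage.

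Several alternatives have been proposed. Färe and Lovell (1978) and Kopp (1981) define variable-specific measures through rules for projecting an observation onto the frontier. Daraio and Simar (2016) give a data-driven rule for choosing a direction. Such rules select a target without establishing where the waste occurred. Kumbhakar (1988) estimates input-specific inefficiency from a parametric technology and behavioral restrictions. Orea et al. (2004) and Atkinson and Tsionas (2016) select an orientation within parametric models. The non-parametric identification results of Kneip et al. (2015) and Ben-Moshe and Genesove (2025) concern a scalar shortfall in a known direction.

In this paper, inefficiency is a vector with one component for each input and output. We assume that it is independent of the efficient plan. This is the vector form of the assumption behind the stochastic frontier model of Aigner et al. (1977) and the smooth bootstraps of Simar and Wilson (1998) and Wheelock and Wilson (2007).

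Our main result is that the joint law of this vector is identified, without prices, instruments, repeated observations or functional forms. We require a smooth, strictly monotone frontier, compactly supported efficient plans, and a polynomial lower bound on the probability of being nearly efficient. We also require one of two geometric conditions. The first holds whenever the design has rectangular support, and the second holds for any compact design when the frontier is concave or convex in logarithms.

This is a deconvolution problem in which both distributions are unknown. The closest result we know is that of Gassiat et al. (2022). They identify a multivariate signal and its noise, up to translation, when the noise splits into two independent blocks and the signal satisfies tail and dependence conditions. Here the role of the noise is played by inefficiency. Independent blocks would exclude any cause, such as poor management, that affects all variables, and hence would exclude the hyperbolic model itself. We instead use the facts that inefficiency is non-negative and that efficient plans do not dominate one another.

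We also give two estimators for data without measurement error. Both use the empirical dominance function on which the hyperbolic quantile estimator is built. The first is fully non-parametric. On a regular class of models it resists outliers and converges at a polynomial rate, with an exponent that depends on the dimension. The second uses a smooth parametric law for inefficiency, never estimates the frontier, and converges at rate root-$n$.

Section 2 describes the obstacles. Section 3 gives the model, the estimators and an illustration. Section 4 states the results, Section 5 discusses their use, and Section 6 concludes. Proofs are in the Appendix.

[1] See Simar and Wilson (2026) for a recent survey.

## 2 Problems with Oriented Efficiency Measures

Let $x$ and $y$ be strictly positive vectors of $p$ inputs and $q$ outputs. Put $d=p+q$ and
$$z=(-\log x,\ \log y)\in\mathbb R^d,$$
so that larger values are better in every coordinate. Write $\underline z$ for the first $d-1$ coordinates, $|z|=\sum_j|z_j|$, and $\mathbf 1$ for a vector of ones. Vector inequalities, weak or strict, apply to every coordinate. The production set is
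$$\mathcal P=\{z\mid z_d\le g(\underline z)\},\tag{2.1}$$
where $g$ is decreasing in each argument. When $g$ is differentiable, the vector
$$\pi(z)=(-\nabla g(\underline z),\ 1)\tag{2.2}$$
collects the elasticities of the frontier.

An oriented measure fixes a vector $v_0\ge0$ and reports $\sup\{u\mid z+uv_0\in\mathcal P\}$. The choice $v_0=\mathbf 1$ gives the logarithm of the hyperbolic distance function. Quantile versions replace the frontier by a level set of the dominance function $H$, which is estimated by $\widehat H_n$:
$$H(z)=\Pr(Z\ge z),\qquad \widehat H_n(z)=n^{-1}\sum_{i=1}^n I(Z_i\ge z).\tag{2.3}$$

Suppose instead that a firm at $Z=W-V$ falls short of an efficient plan $W$ by a random vector $V\ge0$. Three problems arise.

1. Knowing the frontier does not determine $V$. Any frontier point that dominates $Z$ could be the efficient plan. An orientation picks one by convention.

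2. Observations near the frontier do not directly reveal the distribution of $W$. Many firms may lie close to one part of the frontier because many efficient plans are there. They may also do so because the variables that tend to be wasted have small elasticities there.

3. The frontier is estimated slowly. The FDH rate is $n^{-1/d}$ (Park et al., 2000), so residuals from an estimated frontier are a poor substitute for true inefficiency.

## 3 Efficiency Analysis without an Orientation

### 3.1 The Statistical Model

The constants $L\ge1$ and $\kappa\ge0$ below need not be known for identification.

**Assumption 3.1.** *The function $g:\mathbb R^{d-1}\to\mathbb R$ is continuously differentiable, and $\pi(z)\in[1/L,L]^d$ for all $z$.*[2]

**Assumption 3.2.** *The observations are iid copies of*
$$Z=W-V+\varepsilon,\tag{3.1}$$
*where $W$, $V$ and $\varepsilon$ are independent, $W=(\underline W,g(\underline W))$ has compact support $\mathcal S$, $V\ge0$, and $\varepsilon\sim N(0,\Sigma)$. The matrix $\Sigma$ may be singular or zero.*

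Let $\mathcal D$ denote the support of $\underline W$.

**Assumption 3.3.** $\Pr(|V|\le u)\ge u^\kappa/L$ *for $0<u\le1$.*

In a deterministic frontier model, the usual requirement of a positive density at the frontier corresponds to $\kappa=1$. A density of $V$ that is continuous and positive at the origin gives $\kappa=d$. Assumption 3.3 allows the input, output and hyperbolic orientations, mixtures of them, and correlated variable-specific inefficiencies. Neither $V$ nor $\underline W$ needs a density, and $V$ needs no moments.

**Assumption 3.4.** *At least one of the following holds.*

*(i) Some $w^*\in\mathcal S$ is the unique maximizer of $t'w$ over $\mathcal S$ for all $t$ in a non-empty open set of strictly positive vectors.*

*(ii) On an open convex set containing $\mathcal D$, the function $g$ is twice continuously differentiable and is either concave or convex.*

We call the point $w^*$ in (i) a *corner*. Under Assumption 3.1, a corner exists whenever the convex hull of $\mathcal D$ is a polytope. To see this, choose $\tau>0$ with a unique maximizing vertex $s^*$. For some $c>0$, every $\underline t$ near $\tau$ satisfies $\underline t'(s-s^*)\le-c|s-s^*|$ on $\mathcal D$. Then take $0<t_d<c/L$.

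Thus (i) covers all rectangular designs, and all designs with $d=2$. Condition (ii) covers, for example, every single-output Cobb–Douglas or CES technology, with no restriction on the shape of $\mathcal D$.

[2] Only a bounded part of the frontier matters. Suppose $g$ has continuous, negative partial derivatives near a closed box whose interior contains the design. Replace it by $g(h_1(s_1),\ldots,h_{d-1}(s_{d-1}))-\sum_j(s_j-h_j(s_j))$. Here $h_j$ is smooth, has slope in $[0,1]$, is the identity on the $j$th side of the box, and takes values in a slightly larger interval. The new function agrees with $g$ on the box and satisfies Assumption 3.1.

### 3.2 Estimators

Uniform rates require a class with common bounds.

**Definition 3.1.** *The class $\mathcal M$ consists of the models that satisfy Assumptions 3.1–3.3 with given $L$ and $\kappa$ and have the following properties:*

- *$\Sigma=0$ and $|V|\le L$;*
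- *$|g(0)|\le L$ and $\nabla g$ is $L$-Lipschitz;*
- *$\mathcal D=[0,1]^{d-1}$, and on $\mathcal D$ the vector $\underline W$ has an $L$-Lipschitz density $f$ with $1/L\le f\le L$.*

Our first estimator is a minimum distance estimator in the sense of Wolfowitz (1957). It selects a model in $\mathcal M$ whose dominance function minimizes the supremum distance to $\widehat H_n$, to within $1/n$.[3]

The second estimator places more structure on inefficiency and much less on the frontier.

**Assumption 3.5.**

*(i) The function $g$ is continuous and strictly decreasing in each argument, and $\underline W$ lies in the interior of $\mathcal D$ with probability one.*

*(ii) $V=BU$, where $B$ is a known non-negative $d\times r$ matrix of rank $r$, and $U$ has density $\rho_{\theta_0}$ on $\mathbb R_+^r$. The parameter $\theta_0$ is interior to a compact convex subset $\Theta$ of a Euclidean space.*

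*(iii) The function $\rho_\theta(u)$ is smooth on $\Theta\times\mathbb R^r_+$, it and each of its derivatives are bounded, and $\rho_\theta(0)>0$.*

*(iv) Distinct parameters give distinct densities. The function $\rho_{\theta_0}$ and the first partial derivatives of $\rho_\theta$ with respect to $\theta$ at $\theta_0$ are linearly independent.*

The leading case is $B=I$ with $U$ a correlated normal vector truncated to the orthant. Other choices of $B$ confine inefficiency to the inputs, or allow one input factor and one output factor.

For a signed measure $\sigma$ on $\mathbb R^r_+$, write
$$(\sigma\cdot\varphi)(z)=\int\varphi(z-Bu)\,\sigma(du).$$
Let $\sigma_\theta$ be the signed measure with $\sigma_\theta([0,u])=\rho_\theta(u)$ for all $u\ge0$. Lemma A.3 shows that it has a convolution inverse $\sigma_\theta^{-1}$. Let $\partial_B$ be the product of the directional derivatives along the columns of $B$.

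Fix a smooth function $\varphi$ with integral one and compact support in $(-1,0)^d$. Let $(c_j,h_j)$, $j\ge1$, enumerate the pairs consisting of a rational point of $\mathbb R^d$ and a positive rational number. Define
$$\varphi_j(z)=\varphi\big((z-c_j)/h_j\big),\qquad \psi_{j,\theta}=\sigma_\theta^{-1}\cdot\partial_B\varphi_j.\tag{3.2}$$

These functions undo the effect of inefficiency. When $\Sigma=0$,
$$E[\psi_{j,\theta_0}(Z)\mid W]=\varphi_j(W).\tag{3.3}$$
If any observed firm dominates $c_j$, then no efficient plan lies in the support of $\varphi_j$, and (3.3) is zero. Thus $\widehat H_n(c_j)>0$ certifies a moment condition that does not involve the frontier.[4]

Let $C_j$ bound $\psi_{j,\theta}(z)$ and its first two derivatives in $\theta$ over $\theta\in\Theta$ and $z\le j\mathbf 1$. With $\omega_j=2^{-j}(1+C_j)^{-2}$, the estimator $\widehat\theta_n$ minimizes
$$Q_n(\theta)=\sum_{j\ge1}\omega_j\widehat H_n(c_j)\Big[n^{-1}\sum_{i=1}^n\psi_{j,\theta}(Z_i)\Big]^2\tag{3.4}$$
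over $\Theta$.

[3] On $\mathcal M$, the coordinates of $Z$ have uniformly bounded supports and densities. The dominance functions therefore have a countable dense subset. Restricting the choice to this subset makes the estimator measurable.

[4] Inverting a one-sided convolution by a resolvent is familiar in one dimension; see Jongbloed and van der Meulen (2009). Removing an unknown mixing distribution by suitable moment functions is in the spirit of Bonhomme (2012).

### 3.3 A Simple Illustration

Let $p=q=1$. Suppose that the input and output inefficiencies are independent exponential variables with means $\theta_1$ and $\theta_2$. Then
$$\psi_{j,\theta}=(1+\theta_1\partial_1)(1+\theta_2\partial_2)\varphi_j,$$
and two integrations by parts give (3.3). The moment conditions involve only observations in the support of $\varphi_j$, which may lie well inside the production set.

The same dimensions suffice to show that independence alone does not give identification. Take $g(s)=-s-\tfrac12\sqrt{1+s^2}$, and let $Z$ have density proportional to $e^{z_1+z_2}$ on $\mathcal P$.

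The pair $(Z_1,\ g(Z_1)-Z_2)$ has density proportional to $e^{s+g(s)}e^{-u}$ for $u\ge0$. The data are therefore explained by exponential output inefficiency that is independent of the efficient plan. The pair $(Z_2,\ g^{-1}(Z_2)-Z_1)$ has density proportional to $e^{s+g^{-1}(s)}e^{-u}$, so the data are equally well explained by input inefficiency. Both explanations satisfy Assumptions 3.1–3.4 except that $\mathcal S$ is unbounded.

## 4 Identification and Asymptotic Results

The main result allows the competing explanation of the data to be much less regular than the true model.

**Theorem 4.1.** *Let Assumptions 3.1–3.4 hold. Suppose that $Z$ has the same law as $\widetilde W-\widetilde V+\widetilde\varepsilon$, where the three terms are independent and*

- *$\widetilde W$ has compact support, no point of which weakly dominates another;*
- *$\widetilde V\ge0$ has the origin in its support;*
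- *$\widetilde\varepsilon\sim N(0,\widetilde\Sigma)$.*

*Then $\widetilde\Sigma=\Sigma$, $\widetilde W$ has the law of $W$, and $\widetilde V$ has the law of $V$.*

The proof describes the ambiguity in problem 2 of Section 2 and then removes it. Behavior near the frontier shows that two candidate laws for $W$ can differ only by a density of the form $b(\pi(w))$. The function $b$ is a limit of ratios of Laplace transforms of the two inefficiency laws, and Assumption 3.3 makes it analytic. The convolution equation gives a second relation, namely $b(t)=b(\pi(w))$ whenever $w$ uniquely maximizes $t'w$ over $\mathcal S$. Under Assumption 3.4, this forces the density to be constant.

The argument has a quantitative version. Tildes mark the elements of a second model.

**Theorem 4.2.** *There is $c\in(0,1]$, depending only on $(d,L,\kappa)$, with the following property. For every polynomial $P$ there is $C$, depending only on $(d,L,\kappa,P)$, such that any two models in $\mathcal M$ satisfy*
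$$\sup_{\mathcal D}|g-\widetilde g|+\sup_{\mathcal D}|f-\widetilde f|+|EP(V)-EP(\widetilde V)|\le C\,\|H-\widetilde H\|_\infty^{\,c}.\tag{4.1}$$

**Corollary 4.1.** *Let the true model belong to $\mathcal M$, and let up to $k$ of the $n$ observations be replaced by arbitrary points. Take the second model in (4.1) to be the minimum distance estimate. Then the expectation of the left side of (4.1) is at most*
$$C\,(n^{-1/2}+k/n)^c,$$
*where $C$ depends only on $(d,L,\kappa,P)$.*

The exponent obtained from the proof is small, and we do not claim that it is optimal. For the second estimator the exponent does not depend on the dimension.

**Theorem 4.3.** *Let Assumptions 3.2 and 3.5 hold with $\Sigma=0$. Put $D_j=E\,\nabla_\theta\psi_{j,\theta_0}(Z)$ and*
$$\mathcal J=\sum_j\omega_jH(c_j)D_jD_j',\qquad \phi(z)=\sum_j\omega_jH(c_j)D_j\,\psi_{j,\theta_0}(z).$$
*Then $\mathcal J$ is positive definite, $\phi(Z)$ is bounded with mean zero, and*
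$$\sqrt n\,(\widehat\theta_n-\theta_0)\xrightarrow{d}N\big(0,\ \mathcal J^{-1}\,\mathrm{VAR}(\phi(Z))\,\mathcal J^{-1}\big).\tag{4.2}$$

This is a limit for a fixed model, and the variance may grow with $d$. The parameter describes inefficiency relative to the full frontier, whereas the root-$n$ rate of a quantile estimator refers to a partial frontier.

## 5 Implications for Benchmarking

Under the assumptions of Theorem 4.1, the distribution of the data determines the mean share of input $j$ that is wasted, $E(1-e^{-V_j})$. It also determines whether firms that waste one input tend to waste others, and whether $V$ lies on any single ray. An orientation is therefore a hypothesis that the data can contradict.

An individual firm's $V$ cannot in general be recovered, but its conditional law given $Z$ is identified. Where it is finite, $E(V\mid Z)$ is a variable-specific version of the predictor of Jondrow et al. (1982). Likewise, the conditional law of $W$ gives a range of targets that does not depend on a chosen path.

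These are large-sample results, and we have not examined finite-sample performance. They offer no assurance for a few dozen units, as in the Federal Reserve application of Wheelock and Wilson (2007).

## 6 Summary and Conclusions

Under Assumptions 3.1–3.4, quantities alone identify the joint distribution of input- and output-specific inefficiency. On the class $\mathcal M$, its moments can be estimated robustly at a polynomial rate. Under Assumption 3.5, with error-free data, its parameters can be estimated at rate root-$n$ without estimating the frontier.

Independence of $V$ and $W$ is a substantive restriction, and some restriction of this kind is needed. Without one, every rule that projects error-free data onto dominating frontier points gives a valid model. Section 3.3 shows that compact support cannot simply be dropped either. We do not know whether Assumption 3.4 can be removed when $d\ge3$, or what the optimal exponent in Theorem 4.2 is.

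## A Appendix

Let $\nu$ be the law of $W$, and define
$$M(t)=Ee^{t'W},\qquad \Lambda(t)=Ee^{-t'V},\qquad \Delta(z)=g(\underline z)-z_d.$$
Under Assumption 3.1, for $w\in\mathcal S$ and $v\ge0$,
$$\Delta(w-v)=\int_0^1\pi(w-\zeta v)'v\,d\zeta\ \ge\ |v|/L.\tag{A.1}$$
In particular, no point of $\mathcal S$ weakly dominates another. For a function $\chi$, let $\|\chi\|$ be the larger of $\sup|\chi|$ and its Lipschitz constant.

**Lemma A.1.** *Under Assumptions 3.1–3.2 with $\Sigma=0$, for all $R\ge1$ and all bounded Lipschitz $\chi$,*
$$\Big|E\big[\chi(Z)e^{-R\Delta(Z)}\big]-\int\chi(w)\Lambda(R\pi(w))\,\nu(dw)\Big|\le e_R\,\|\chi\|\,\Lambda\Big(\frac{R}{2L}\mathbf 1\Big),$$
*where $e_R\to0$ as $R\to\infty$. On $\mathcal M$, $e_R\le C/R$ with $C$ depending only on $d$ and $L$.*

**Proof.** Let $\varpi(u)$ be the supremum of $|\pi(w-v)-\pi(w)|$ over $w\in\mathcal S$ and $|v|\le u$. This function is bounded and tends to zero with $u$.

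By (A.1), both $\Delta(w-v)$ and $\pi(w)'v$ are at least $|v|/L$, and they differ by at most $|v|\varpi(|v|)$. Hence
$$\big|\chi(w-v)e^{-R\Delta(w-v)}-\chi(w)e^{-R\pi(w)'v}\big|\le\|\chi\|\,|v|\big(1+R\varpi(|v|)\big)e^{-R|v|/L}.$$
Taking expectations and using independence gives the bound with
$$e_R=\sup_{u\ge0}\ u\big(R^{-1}+\varpi(u/R)\big)e^{-u/(2L)}.$$
This tends to zero, and it is $O(1/R)$ when $\varpi(u)\le Cu$. □

The next lemma selects scales at which the Laplace transforms form a normal family. Selecting such doubling scales is a standard device in the study of tangent measures (see Mattila, 1995, Chapter 14).

**Lemma A.2.** *Let $V\ge0$ satisfy Assumption 3.3, let $\widetilde V\ge0$ be arbitrary, and fix $A\ge2L$. Define*
$$G(R)=\Lambda(R\mathbf 1)+\widetilde\Lambda(R\mathbf 1),\qquad a_R(t)=\frac{\Lambda(Rt)}{G(AR)},\qquad \widetilde a_R(t)=\frac{\widetilde\Lambda(Rt)}{G(AR)},$$
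*and put $K=2eLA^{4\kappa}$. For every integer $J\ge1$ there is $R\in[A^{2J},A^{4J}]$ such that*

*(i) $G(R/A)\le KG(AR)$;*

*(ii) $a_R$ and $\widetilde a_R$ are holomorphic and bounded by $K$ on $\Omega=\{t\in\mathbb C^d\mid \operatorname{Re}t>A^{-1}\mathbf 1\}$;*

*(iii) $a_R+\widetilde a_R\ge1$ on $T=(1/A,A)^d$.*

**Proof.** The function $G$ is non-increasing, and for $R\ge1$,
$$2\ge G(R)\ge e^{-1}\Pr(|V|\le1/R)\ge R^{-\kappa}/(eL).\tag{A.2}$$
The product of the $J$ ratios $G(A^{2j})/G(A^{2j+2})$, $J\le j<2J$, is therefore at most $2eLA^{4J\kappa}$. One of the ratios is at most $K$, and $R=A^{2j+1}$ then satisfies (i).

Parts (ii) and (iii) follow because $|\Lambda(t)|\le\Lambda(\operatorname{Re}t)$ and $\Lambda$ is non-increasing in each real argument. The same holds for $\widetilde\Lambda$. □

**Proof of Theorem 4.1.**

*Step 1: the noise and the support.* For $t\ge0$,
$$\log Ee^{Rt'Z}=\log M(Rt)+\log\Lambda(Rt)+\tfrac12R^2\,t'\Sigma t.$$
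The first two terms are $O(R)$, because $W$ is bounded and $\Pr(|V|\le1)>0$. The same is true in the second model. Thus $t'\Sigma t=t'\widetilde\Sigma t$ on the orthant, and $\Sigma=\widetilde\Sigma$.[5]

Dividing characteristic functions by the Gaussian factor shows that $W-V$ and $\widetilde W-\widetilde V$ have the same law. We may therefore take $\Sigma=0$.

The support of $W-V$ is $\mathcal S-\operatorname{supp}V$. It contains $\mathcal S$, and each of its points is weakly dominated by a point of $\mathcal S$. Its set of maximal elements is thus exactly $\mathcal S$. The same reasoning applies to the second model, so $\widetilde W$ also has support $\mathcal S$. Lemma A.1 consequently applies to both models, with the same $\Delta$ and $\pi$.

*Step 2: the two laws of efficient plans differ by a function of the elasticities.* Fix $A\ge2L$. Under Assumption 3.4(i), take $A$ so large that $T$ meets the open set named there.

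By Lemma A.2 and Montel's theorem, there is a sequence $R\to\infty$ satisfying (i)–(iii) along which $a_R\to a$ and $\widetilde a_R\to\widetilde a$, locally uniformly on $\Omega$. Both limits are holomorphic. The expectation in Lemma A.1 is the same in the two models. Divide by $G(AR)$ and use part (i) of Lemma A.2 to see that both error terms vanish in the limit. Since $\chi$ is arbitrary,
$$a(\pi(w))\,\nu(dw)=\widetilde a(\pi(w))\,\widetilde\nu(dw).\tag{A.3}$$

Hölder's inequality passes to the limit and gives
$$a(\zeta t_0+(1-\zeta)t_1)\le a(t_0)^\zeta a(t_1)^{1-\zeta}$$
for $t_0,t_1\in T$ and $0<\zeta<1$. As $T$ is open and convex, a single zero of $a$ in $T$ would make $a$ vanish throughout $T$. Then $\widetilde a\ge1$ on $T$, contradicting (A.3). Hence $a>0$ on $T$, and likewise $\widetilde a>0$. The function $b=a/\widetilde a$ is therefore real-analytic on $T$, and
$$\widetilde\nu(dw)=b(\pi(w))\,\nu(dw).\tag{A.4}$$

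*Step 3: a functional equation.* Equality of the two laws gives $M\Lambda=\widetilde M\widetilde\Lambda$ on the orthant. By (A.4), for $t\in T$,
$$\frac{a_R(t)}{\widetilde a_R(t)}=\frac{\widetilde M(Rt)}{M(Rt)}=\frac{\int b(\pi(w))\,e^{Rt'w}\,\nu(dw)}{\int e^{Rt'w}\,\nu(dw)}.$$
Suppose $t'w$ has a unique maximizer $w_t$ on the compact set $\mathcal S$. Then the tilted probability measures on the right converge weakly to a point mass at $w_t$. Since $b\circ\pi$ is continuous,
$$b(t)=b(\pi(w_t)).\tag{A.5}$$

It remains to show that $b\circ\pi$ is constant. Then (A.4) gives $\widetilde\nu=\nu$. Hence $\widetilde\Lambda=\Lambda$ on the orthant, and $V$ and $\widetilde V$ have the same law.

*Step 4: the case of a corner.* Under Assumption 3.4(i), equation (A.5) makes $b$ constant on a non-empty open subset of $T$. By analyticity it is constant on $T$.

*Step 5: the concave and convex cases.* Let $T'=(1/A,A)^{d-1}$ and $\beta(\tau)=b(\tau,1)$ for $\tau\in T'$. It suffices to show that $\beta$ is constant. Define
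$$h(\tau)=\begin{cases}\min_{s\in\mathcal D}\{\tau's+g(s)\}&\text{in the concave case},\\ \max_{s\in\mathcal D}\{\tau's+g(s)\}&\text{in the convex case}.\end{cases}$$
This function is concave in the first case and convex in the second. Wherever it is differentiable, the optimizer is unique and equals $s_\tau=\nabla h(\tau)$. At such a point $\tau\in T'$, put
$$\Phi_\zeta(\tau)=(1-\zeta)\tau-\zeta\nabla g(s_\tau).$$
We claim that
$$\beta(\Phi_\zeta(\tau))=\beta(\tau)\qquad\text{for }0\le\zeta\le1.\tag{A.6}$$

For $s\in\mathcal D$ with $s\ne s_\tau$, we have
$$\Phi_\zeta(\tau)'(s-s_\tau)+g(s)-g(s_\tau)=(1-\zeta)X_1+\zeta X_2,\tag{A.7}$$
where
$$X_1=\tau'(s-s_\tau)+g(s)-g(s_\tau),\qquad X_2=g(s)-g(s_\tau)-\nabla g(s_\tau)'(s-s_\tau).$$
In the concave case $X_1>0\ge X_2$, so (A.7) is negative for $\zeta>1$. In the convex case $X_1<0\le X_2$, so it is negative for $\zeta<0$.

The set of $\zeta$ with $\Phi_\zeta(\tau)\in T'$ is an open interval containing $[0,1]$. In either case, on a non-empty open subinterval, $(s_\tau,g(s_\tau))$ is the unique maximizer for $t=(\Phi_\zeta(\tau),1)$. By (A.5), $\beta(\Phi_\zeta(\tau))$ is constant on that subinterval. Analyticity in $\zeta$ proves (A.6).

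We now use Alexandrov's theorem (Rockafellar and Wets, 1998, Theorem 13.51). For almost every $\tau$, the map $\nabla h$ is differentiable at $\tau$ relative to its domain, with a symmetric derivative $Q$. This matrix is negative semi-definite when $h$ is concave and positive semi-definite when $h$ is convex.

Fix such a $\tau\in T'$ and put $\Gamma=-\nabla^2g(s_\tau)Q$. In both cases $\Gamma$ is a product of two semi-definite matrices of opposite signs, so its eigenvalues are real and non-positive. Differentiating (A.6) in $\tau$ gives
$$\nabla\beta(\tau)=\big[(1-\zeta)I+\zeta\Gamma'\big]\nabla\beta(\Phi_\zeta(\tau)),\qquad 0\le\zeta\le1.$$

Consider the vector of rational functions
$$F(\zeta)=\big[(1-\zeta)I+\zeta\Gamma'\big]^{-1}\nabla\beta(\tau).$$
Its only possible poles are at $1/(1-\lambda)\in(0,1]$, where $\lambda$ is an eigenvalue of $\Gamma$. On $[0,1]$, away from these points, it equals the bounded function $\nabla\beta(\Phi_\zeta(\tau))$. Hence it has no poles. It also tends to zero as $\zeta\to\infty$, because $\Gamma-I$ is invertible. Therefore $F\equiv0$, and $\nabla\beta(\tau)=F(0)=0$.

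This holds for almost every $\tau\in T'$, so $\beta$ is constant. □

[5] Identifying a Gaussian variance from a support restriction is a known idea; see Schwarz and Van Bellegem (2010) and Kneip et al. (2015).

**Proof of Theorem 4.2.** The positive constants $C$ and $c$ may change from line to line. Until the last paragraph, they depend only on $(d,L,\kappa)$. Let $\eta>0$ satisfy $\|H-\widetilde H\|_\infty\le\eta^{d+1}$. The left side of (4.1) is bounded on $\mathcal M$, so we may assume that $\eta$ is small.

*Step 1: the frontiers.* Both $Z$ and $\widetilde Z$ lie in a fixed cube. Divide it into $O(\eta^{-d})$ half-open cells of side $\eta$. The probability of a cell is a signed sum of $2^d$ values of the dominance function. Consequently, for every Lipschitz $\psi$,
$$|E\psi(Z)-E\psi(\widetilde Z)|\le C\eta\operatorname{Lip}(\psi).\tag{A.8}$$

Let $\delta=\sup_{\mathcal D}|g-\widetilde g|$. By symmetry, suppose $g(s)-\widetilde g(s)=\delta$ at some $s\in\mathcal D$. The function $\psi=\max(-\widetilde\Delta,0)$ vanishes at $\widetilde Z$. It is at least $\delta/2$ at $Z$ when $|\underline W-s|\le c\delta$ and $|V|\le c\delta$. That event has probability at least $c\delta^{d-1+\kappa}$, so (A.8) gives $\delta\le C\eta^{1/(d+\kappa)}$.

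The gradients are Lipschitz. Difference quotients with a step of order $\sqrt\delta$ therefore give $\sup_{\mathcal D}|\nabla g-\nabla\widetilde g|\le C\sqrt\delta$.

*Step 2: the scale.* Put $A=16L$. Let $J$ be the largest integer with $A^{4J(d+\kappa)(\kappa+2)}\le1/\eta$. Take $R$ from Lemma A.2, and write $a=a_R$ and $\widetilde a=\widetilde a_R$. Using also (A.2),
$$R\ge c\eta^{-c},\qquad \delta\le CR^{-\kappa-2},\qquad \eta\le R^{-2(d+\kappa)},\qquad G(AR)\ge cR^{-\kappa}.\tag{A.9}$$
By Cauchy's estimates, $a$ and $\widetilde a$ are $C$-Lipschitz on $[1/L,L]^d$. Regarding $\pi$ and $\widetilde\pi$ as functions on $\mathcal D$, we also have $|\pi-\widetilde\pi|\le C/R$.

*Step 3: near the frontier.* Let $h=R^{-1/(d+1)}$, and take any cube of side $h$ in $\mathcal D$. Choose $\chi$ supported in that cube with $0\le\chi\le1$, $\|\chi\|\le C/h$ and $\int\chi\ge ch^{d-1}$.

The function $\chi(\underline z)\exp(-R\max(\Delta(z),0))$ is $CR$-Lipschitz. It changes by at most $R\delta$ when $\widetilde\Delta$ replaces $\Delta$. By (A.8) and (A.9),
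$$\big|E[\chi(\underline Z)e^{-R\Delta(Z)}]-E[\chi(\underline{\widetilde Z})e^{-R\widetilde\Delta(\widetilde Z)}]\big|\le CR(\eta+\delta)\le CG(AR)/R.$$
Apply Lemma A.1 to each model and divide by $G(AR)$ to obtain
$$\Big|\int\chi\,\big[f\,a(\pi)-\widetilde f\,\widetilde a(\widetilde\pi)\big]\Big|\le\frac{C}{Rh}=Ch^d.$$
The expression in square brackets is $C$-Lipschitz, and the cube was arbitrary. Thus
$$\sup_{\mathcal D}\big|f\,a(\pi)-\widetilde f\,\widetilde a(\pi)\big|\le Ch.\tag{A.10}$$

*Step 4: the corner.* Let $w^*=(0,g(0))$ and
$$T_0=\Big[\frac1{8L},\frac1{4L}\Big]^{d-1}\times\Big[\frac12,1\Big].$$
For $t\in T_0$ and $w=(s,g(s))$ with $s\in\mathcal D$,
$$-L|s|\le t'(w-w^*)\le-|s|/(4L).$$
It follows that
$$\int_{\mathcal D}e^{Rt'(w-w^*)}\,ds\ge cR^{1-d},\qquad \int_{\mathcal D}|s|\,e^{Rt'(w-w^*)}\,ds\le CR^{-d}.$$
The densities are Lipschitz and bounded below, and $R\delta\le C/R$. With $\lambda=\widetilde f(0)/f(0)\in[L^{-2},L^2]$, we obtain
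$$e^{-Rt'w^*}M(Rt)\ge cR^{1-d},\qquad \Big|\frac{\widetilde M(Rt)}{M(Rt)}-\lambda\Big|\le\frac CR.\tag{A.11}$$

In both models, $t'(z-w^*)\le\delta$ on the support of the data. Apply (A.8) to the $CR$-Lipschitz function $\exp(R\min\{t'(z-w^*),\delta\})$. This gives
$$e^{-Rt'w^*}\big|M(Rt)\Lambda(Rt)-\widetilde M(Rt)\widetilde\Lambda(Rt)\big|\le CR\eta.$$
Divide by $e^{-Rt'w^*}M(Rt)G(AR)$, and use (A.9) and (A.11):
$$\sup_{T_0}|a-\lambda\widetilde a|\le C/R+CR^{d+\kappa}\eta\le C/R.\tag{A.12}$$

*Step 5: from the corner to the whole frontier.* We use the following form of the two-constants theorem (Ransford, 1995, Section 4.3). Suppose a function is holomorphic and bounded by one on a half-plane, and bounded by $\epsilon\le1$ on a non-degenerate compact interval inside it. On any compact subset of the half-plane, it is then bounded by $\epsilon^c$, where $c>0$ depends only on the three sets.

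The function $a-\lambda\widetilde a$ is bounded by $C$ on the product of half-planes $\Omega$. Starting from (A.12) and applying the theorem to one coordinate at a time gives
$$|a-\lambda\widetilde a|\le CR^{-c}\quad\text{on }[1/L,L]^d.$$
Since $a+\widetilde a\ge1$ there, $\widetilde a\ge c$ for large $R$. Substitution in (A.10) yields $\sup_{\mathcal D}|\lambda f-\widetilde f|\le CR^{-c}$. Both densities integrate to one, so $|\lambda-1|\le CR^{-c}$. Hence $\sup_{\mathcal D}|f-\widetilde f|\le C\eta^c$.

Finally, moments of $W$ and $\widetilde W$ of any fixed order differ by $O(\eta^c)$. By (A.8), moments of $Z$ and $\widetilde Z$ differ by $O(\eta)$. The cumulants of $-V$ are those of $Z$ less those of $W$. Cumulants and moments are polynomials in one another, and all variables are uniformly bounded. This proves (4.1). □

**Proof of Corollary 4.1.** Replacing $k$ observations changes $\widehat H_n$ by at most $k/n$. Orthants form a Vapnik–Chervonenkis class, so the uncontaminated empirical function satisfies $E\|\widehat H_n-H\|_\infty\le Cn^{-1/2}$ (van der Vaart and Wellner, 1996, Sections 2.6 and 2.14).

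If $\widetilde H$ is the fitted dominance function, the triangle inequality gives
$$E\|\widetilde H-H\|_\infty\le2(Cn^{-1/2}+k/n)+1/n.$$
Apply Theorem 4.2 and Jensen's inequality. □

The remaining results use the assumptions of Theorem 4.3. For $N>0$, let $\mathcal A$ be the Banach algebra, under convolution, of signed Radon measures on $\mathbb R^r_+$ with finite norm $\int e^{-N|u|}|\sigma|(du)$. Its unit is the point mass $\delta_0$.

If $\chi$ is bounded with compact support, then $\sigma\cdot\chi$ is well defined. On any set $\{z\le j\mathbf 1\}$ it is bounded by a constant times the norm of $\sigma$. This is because the columns of $B$ are non-negative and non-zero, so only a bounded set of $u$ contributes. The same fact justifies the changes in the order of integration below.

**Lemma A.3.** *For $N$ large enough, $\sigma_\theta$ is invertible in $\mathcal A$ for every $\theta\in\Theta$, and $\theta\mapsto\sigma_\theta^{-1}$ is twice continuously differentiable. Moreover,*
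$$E[\psi_{j,\theta}(Z)\mid W]=\big((\sigma_{\theta_0}*\sigma_\theta^{-1})\cdot\varphi_j\big)(W).\tag{A.13}$$

**Proof.** For $I\subseteq\{1,\ldots,r\}$, let $\mathcal L_I$ be Lebesgue measure on the face $\{u\ge0\mid u_l=0\text{ for }l\notin I\}$, with $\mathcal L_\emptyset=\delta_0$. The fundamental theorem of calculus gives
$$\sigma_\theta=\sum_I(\partial_I\rho_\theta)\,\mathcal L_I,\qquad \partial_I=\prod_{l\in I}\partial_l.$$
The term $I=\emptyset$ is $\rho_\theta(0)\delta_0$, and $\inf_\Theta\rho_\theta(0)>0$. The other terms have norm $O(1/N)$, uniformly in $\theta$. A Neumann series therefore gives the inverse. Bounded derivatives make $\sigma_\theta$ smooth in $\theta$, and inversion in a Banach algebra is smooth.

Let $\mathcal L$ be Lebesgue measure on the orthant. The law of $U$ is $\mathcal L*\sigma_{\theta_0}$, and integration along each column of $B$ gives $\mathcal L\cdot\partial_B\varphi_j=\varphi_j$. By independence, the left side of (A.13) equals
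$$\big((\mathcal L*\sigma_{\theta_0}*\sigma_\theta^{-1})\cdot\partial_B\varphi_j\big)(W),$$
which is the right side. □

**Lemma A.4.** *If $H(c_j)>0$, then $\varphi_j(W)=0$ almost surely. Conversely, suppose $\sigma\in\mathcal A$ satisfies $E(\sigma\cdot\varphi_j)(W)=0$ for every $j$ with $H(c_j)>0$. Then $\sigma$ is a multiple of $\delta_0$.*

**Proof.** If $H(c_j)>0$, some point of $\mathcal S$ weakly dominates $c_j$. It strictly dominates every point in the support of $\varphi_j$. Since $g$ is strictly decreasing, that support does not meet $\mathcal S$.

For the converse, let
$$\mathcal O=\{z\mid z<w\text{ for some }w\in\mathcal S\}.$$
This set is open. The function $H$ is positive on it, because the origin lies in the support of $V$.

Let $w=(s,g(s))$ with $s$ interior to $\mathcal D$, and let $v\ge0$ be non-zero. We show that $w-v\in\mathcal O$. If $v_d>0$, the frontier point over $s+\epsilon\mathbf 1$ strictly dominates $w-v$ for small $\epsilon>0$. Otherwise $v_l>0$ for some $l<d$. Reduce $s_l$ by a small amount less than $v_l$, which strictly raises $g$. Then increase all coordinates by a sufficiently small amount. The frontier point over the result strictly dominates $w-v$.

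Write $\sigma=\sigma(\{0\})\delta_0+\sigma_1$. Let $\mu$ be the image of $\nu\otimes\sigma_1$ under $(w,u)\mapsto w-Bu$. This is a locally finite signed measure, and by the preceding paragraph it is carried by $\mathcal O$.

The hypothesis and the first assertion give $\int\varphi_j\,d\mu=0$ whenever $c_j\in\mathcal O$. By continuity in $c_j$, the mollifications of $\mu$ by $\varphi$ at all rational scales vanish on $\mathcal O$. Hence $\mu=0$ on $\mathcal O$, and so $\mu=0$.

For $t$ with $B't>N\mathbf 1$, it follows that
$$0=\int e^{t'z}\mu(dz)=M(t)\int e^{-(B't)'u}\,\sigma_1(du).$$
Since $B$ has rank $r$, the Laplace transform of $\sigma_1$ vanishes on a non-empty open set. Therefore $\sigma_1=0$. □

**Proof of Theorem 4.3.** The data are bounded above. By the choice of $\omega_j$, the $j$th term of (3.4) and its first two derivatives are bounded by a non-random multiple of $2^{-j}$. Apply the uniform law of large numbers term by term. Then $Q_n$ and its first two derivatives converge uniformly, in probability, to those of
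$$Q(\theta)=\sum_j\omega_jH(c_j)\big[E\psi_{j,\theta}(Z)\big]^2.$$

By Lemmas A.3 and A.4, $E\psi_{j,\theta_0}(Z)=0$ whenever $H(c_j)>0$. Thus $Q(\theta_0)=0$ and $\nabla^2Q(\theta_0)=2\mathcal J$. Also $\phi(Z)$ is bounded with mean zero.

If $Q(\theta)=0$, the same lemmas show that $\sigma_{\theta_0}*\sigma_\theta^{-1}$ is a multiple of $\delta_0$. Then $\rho_{\theta_0}$ is a multiple of $\rho_\theta$, so $\theta=\theta_0$. Since $Q$ is continuous and $\Theta$ is compact, $\widehat\theta_n$ is consistent.

Next suppose $\xi'\mathcal J\xi=0$. Differentiate (A.13) at $\theta_0$ in direction $\xi$. Lemma A.4 then shows that $\sigma_{\theta_0}^{-1}*(\xi'\nabla_\theta\sigma_{\theta_0})$ is a multiple of $\delta_0$. Hence $\xi'\nabla_\theta\rho_{\theta_0}$ is a multiple of $\rho_{\theta_0}$, and Assumption 3.5(iv) gives $\xi=0$. Thus $\mathcal J$ is positive definite.

Almost surely, $\widehat H_n(c_j)=0$ for every $j$ with $H(c_j)=0$. Writing $\bar\psi_j(\theta)$ for the sample mean in (3.4), we therefore have
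$$\frac{\sqrt n}{2}\nabla Q_n(\theta_0)=\sum_{j:H(c_j)>0}\omega_j\,\widehat H_n(c_j)\nabla\bar\psi_j(\theta_0)\,\sqrt n\,\bar\psi_j(\theta_0).$$
Each $\sqrt n\,\bar\psi_j(\theta_0)$ in this sum has mean zero. Replace $\widehat H_n(c_j)\nabla\bar\psi_j(\theta_0)$ by $H(c_j)D_j$. By the Cauchy–Schwarz inequality, the expected absolute error in the $j$th term is at most $C2^{-j}n^{-1/2}$, with $C$ independent of $j$ and $n$. Hence
$$\frac{\sqrt n}{2}\nabla Q_n(\theta_0)=n^{-1/2}\sum_{i=1}^n\phi(Z_i)+o_p(1).$$

With probability tending to one, $\widehat\theta_n$ is interior to $\Theta$ and $\nabla Q_n(\widehat\theta_n)=0$. Expanding this equation around $\theta_0$ gives
$$\sqrt n\,(\widehat\theta_n-\theta_0)=-\mathcal J^{-1}n^{-1/2}\sum_{i=1}^n\phi(Z_i)+o_p(1).$$
The central limit theorem yields (4.2). □
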